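# How Many DMUs Does Cone Ratio Data Envelopment Analysis Need? Arbitrary Cones and Log-Concave Data

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine when cone ratio Data Envelopment Analysis rates a unit efficient, for arbitrary multiplier cones and independent units with a common log-concave density. A convex program over the cones assigns each unit a number $I$. With probability $1-\varepsilon$, a randomly drawn unit is efficient against $n$ rivals if $I>\log n+r$, and inefficient if $I<\log n-r$. The error $r$ is of order $\log\log n+\log\log d+\log(B/\varepsilon)$, where $d$ counts the inputs and outputs and $B$ measures how far one virtual input can fall below its mean. Earlier bounds lose $\log d$ and cannot show inefficiency when $n$ is comparable with $d$. The term $\log\log d$ is necessary. When $B$ controls all virtual inputs, the same program determines the distribution of the efficiency score to the same accuracy. For independent, identically distributed variables we find the sample size needed by narrow assurance regions and, under variable returns, the laws for which every nonnegative cone has a sharp threshold.

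**KEY WORDS:** Data Envelopment Analysis, Cone Ratio Models, Sample Size, Half-Space Depth, Log-Concave Measures

## 1. Introduction

We study the cone ratio model of Charnes, Cooper, Wei and Huang [1, model (P2)], in which a decision making unit DMU$_0$ is rated against $n\ge1$ rivals:

$$
(P)\quad\begin{cases}V_P=\max\ u^Ty_0\\ \text{s.t. } v^Tx_j-u^Ty_j\ge0,\quad j=0,1,\dots,n,\\ \quad\ \ v^Tx_0=1,\quad v\in V,\ u\in U,\end{cases}
$$

where

- $V\subset\mathbb R^m_+$ and $U\subset\mathbb R^s_+$ are closed convex cones with nonempty interiors, and $d=m+s$;
- the $Z_j=(x_j,y_j)$ are independent copies of a vector $Z=(x,y)$ with a log-concave density;
- almost surely $v^Tx>0$ and $u^Ty>0$ for all nonzero $v\in V$, $u\in U$.

The coordinates of $Z$ may be dependent. Since $V_P$ is unchanged when each $Z_j$ is multiplied by a positive number, the observed units may also be arbitrary positive multiples of such data.

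Nonnegative orthants give the CCR model [2], which with many variables tends to rate nearly every unit efficient. Smaller cones are used to prevent this. We ask when they succeed.

Each pair of multipliers defines a profit function $f(z)=u^Ty-v^Tx$. Let $F$ be the convex cone of these functions. We call this the *ratio model*.

We treat alongside it the *variable returns model* (compare [3]). There $Z\in\mathbb R^d$ is any vector of objectives with a log-concave density, $W\subset\mathbb R^d$ is any closed convex cone, and
$$F=\{w^Tz-b:\ w\in W,\ b\in\mathbb R\}.$$

**Definition 1:** DMU$_0$ is *efficient against $n$ rivals* if some $f\in F$ has $f(Z_0)>0$ and $f(Z_j)\le0$ for $j=1,\dots,n$. This event is denoted by $\mathcal E_n$.

In the ratio model this agrees almost surely with the definitions in [1] (Lemma 1).

**Definition 2:** Put $p(f)=\mathbb P(f(Z)>0)$. The *depth* of $z$ is
$$q(z)=\inf\{p(f):f\in F,\ f(z)>0\},\qquad \inf\emptyset=1.$$
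The *information* of $z$ is the value of the convex program
$$I(z)=\sup\{-\log\mathbb E\,e^{f(Z)}:\ f\in F,\ f(z)\ge0\}.$$

Under variable returns, $I(z)=\sup_{w\in W}(w^Tz-\log\mathbb Ee^{w^TZ})$ is the Cramér transform restricted to $W$.

In section 2 we prove that a random unit stays efficient until it has about $e^{I(Z_0)}$ rivals. The factor lost is polynomial in $\log n$, $\log d$, the reciprocal of the error probability and an input-size ratio. We also treat the score $V_P$. Section 3 derives thresholds for the share of efficient units. The appendix contains the two geometric estimates used in the proof.

In practice the sample size is chosen by rules such as $n\ge\max\{ms,3(m+s)\}$ [4] or by simulation [5]. The classical asymptotic theory keeps $d$ fixed (see [6]).

For the full convex hull, $W=\mathbb R^d$, the use of depth and the Cramér transform goes back to Dyer, Füredi and McDiarmid [7]. It was developed for log-concave laws in [8], [9] and [10]. The closest result to ours is that of Hayakawa, Lyons and Oberhauser [11]: the median number of samples needed to enclose a fixed point lies between $1/(2q)$ and $(3d+1)/q$. The $\varepsilon$-net theorem [12] gives a similar upper bound for any cone, up to logarithms.

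For a fixed point the factor $d$ is unavoidable. The centre of a symmetric law has depth $1/2$, yet almost surely lies outside the hull of $d$ samples. Our contribution is that for a unit drawn from the population itself, this factor becomes polylogarithmic for every cone. This reaches samples with $n$ of order $d$, and much smaller ones.

Below, $C,c$ are positive universal constants that may change from line to line, and $\|\zeta\|=(\mathbb E\zeta^2)^{1/2}$. A random vector is *isotropic* if it has mean zero and identity covariance. For a bounded set $T\ni0$, put $h_T(z)=\sup_{a\in T}a^Tz$ and $\Gamma(T)=\mathbb Eh_T(G)$, where $G$ is standard normal. The proofs use five known facts.

**(I)** A nonzero real log-concave variable $\zeta$ satisfies, for $t\ge0$,
$$\mathbb P(|\zeta|>(2+t)\|\zeta\|)\le e^{-t},\qquad \mathbb P(|\zeta|\le t\|\zeta\|)\le Ct.$$
Hence $\|\zeta\|\le C\,\mathbb E|\zeta|$. If $\zeta$ has mean 0 and variance 1, its density is at most 1 and $\mathbb P(\zeta>0)\ge1/e$ (see [13], [14]).

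**(II)** Log-concavity is preserved by affine maps, independent sums and conditioning on convex sets. If $Z$ is log-concave and $D$ is convex, then $t\mapsto\log\mathbb P((Z,t)\in D)$ is concave (see [15]).

**(III)** If $Z$ is isotropic and log-concave and $\varphi$ is 1-Lipschitz, then $\operatorname{Var}\varphi(Z)\le C$. This is the recently proved Kannan–Lovász–Simonovits inequality [16, Theorem 1.1]. The earlier polylogarithmic bounds would suffice for Theorems 1 and 2.

**(IV)** For such $Z$,
$$\frac{\Gamma(T)}{C\log 3d}\le\mathbb Eh_T(Z)\le C\log(3d)\,\Gamma(T).$$
See [17, Theorem 1.5]. The upper bound is due to Eldan and Lehec.

**(V)** $T$ can be covered by at most $\exp(C\,\Gamma(T)^2/\eta^2)$ balls of radius $\eta$ centred in $T$. Also $\Gamma(MT)\le\|M\|_{op}\Gamma(T)$ for every matrix $M$. These are the Sudakov and Sudakov–Fernique inequalities (see [18]).

## 2. DEA Efficiency, DEA Scores and the Information of a DMU

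For nonzero $v\in V$, let $B_n(v)$ be the least $B\ge1$ such that
$$\mathbb P\big(v^Tx<\mathbb E\,v^Tx/B\big)\le1/n .$$
It is nondecreasing in $n$. If every input is always at least $1/B$ times its mean, then $B_n(v)\le B$ for all $n$ and $v$.

In the ratio model, fix any nonzero $\bar v\in V$ and $\bar u\in U$, and put
$$\ell(z)=\bar v^Tx,\qquad \ell_+(z)=\bar u^Ty,\qquad B_n=B_n(\bar v).$$
Under variable returns, put $\ell=\ell_+=1$ and $B_n=1$. In both models $\ell(Z)$ and $\ell_+(Z)$ are almost surely positive, and $-\ell,\ \ell_+\in F$.

In [1], DMU$_0$ is weak DEA efficient if (P) attains the value 1. It is DEA efficient if this value is attained in $\operatorname{Int}V\times\operatorname{Int}U$.

**Lemma 1.** In the ratio model, DEA efficiency, weak DEA efficiency and $\mathcal E_n$ coincide almost surely.

**Proof.** Let $f$ satisfy Definition 1. Subtracting a small multiple of $\ell$ makes all the inequalities strict, so we may move the multipliers into the interiors of the cones. Subtract a further multiple of $\ell$ to get $f(Z_0)=0$, and normalize. This gives DEA efficiency, which implies weak DEA efficiency.

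Suppose DMU$_0$ is weak DEA efficient and $\mathcal E_n$ fails. Then $Z_0$ is a boundary point of the convex set
$$\{z:\ f(z)\le0\text{ for all }f\in F\text{ with }f(Z_1),\dots,f(Z_n)\le0\}.$$
This set is independent of $Z_0$, so the event has probability zero. Q.E.D.

The next lemma is a cone version of an inequality of Brazitikos and Chasapis [9].

**Lemma 2.** If $\ell_+(z)>0$ and $q=q(z)$, then
$$q\le e^{-I(z)}\le e\,q\log(e/q),$$
where the right side is 0 when $q=0$.

**Proof.** Let $f\in F$ have $f(z)\ge0$, and choose $k>0$ with $\mathbb Ee^{k\ell_+}<\infty$. For $0<t<1$ the function $(1-t)f+tk\ell_+$ is positive at $z$. The Markov and Hölder inequalities give
$$q\le(\mathbb Ee^f)^{1-t}(\mathbb Ee^{k\ell_+})^t.$$
Letting $t\to0$ proves the first inequality.

Now let $f(z)>0$ and $p=p(f)$. Since $p\log(e/p)$ is continuous and increasing on $[0,1]$, it suffices to show $e^{-I(z)}\le e\,p\log(e/p)$. This is trivial for $p\ge1/e$. If $p=0$, then $f(Z)<0$ almost surely, and large multiples of $f$ give $I(z)=\infty$.

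Let $0<p<1/e$. By (II) there is $k>0$ with $\mathbb P(f(Z)>r)\le pe^{-kr}$ for all real $r$. Integration gives $\mathbb Ee^{tkf}\le p^t/(1-t)$ for $0<t<1$. Take $t=1-1/\log(1/p)$. Q.E.D.

To treat efficiency and scores together, let $0<\theta\le1$ and write
$$z^\theta=(\theta x,y),\qquad f^\theta(z)=f(z^\theta).$$
Under variable returns we use only $\theta=1$, with $z^1=z$. Let $\mathcal E_n^\theta$ be the event of Definition 1 with $Z_0$ replaced by $Z_0^\theta$. Put $B_n^*=\sup_{v\in V\setminus\{0\}}B_n(v)$.

**Lemma 3.** Let $0<\varepsilon\le1/2$. Let $B=B_n$ if $\theta=1$, and $B=B_n^*$ otherwise. There is $L\le(B\log(3n)\log(3d)/\varepsilon)^C$ such that
$$\mathbb P\big(\mathcal E_n^\theta\ \text{ and }\ q(Z_0^\theta)\ge L/n\big)\le\varepsilon .$$

**Proof.** Call a number *moderate* if it is at most $(B\log(3n)\log(3d)/\varepsilon)^C$. In Step 4 we choose a moderate $L>2$ depending only on $B,n,d,\varepsilon$. Put
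$$\alpha=L/n,\qquad\tau=2+\log n,\qquad A=\{z:q(z^\theta)\ge\alpha\}.$$
We may assume $\mathbb P(Z\in A)\ge\varepsilon$. Then $\alpha\le1$ and
$$A=\{z:\ f^\theta(z)\le0\text{ for all }f\in F\text{ with }p(f)<\alpha\}.\tag1$$
Every $h\in F$ equals $f^\theta$ for some $f\in F$ with $f(Z)\le h(Z)$ almost surely. Therefore
$$h\in F,\ \ p(h)\le2/n\quad\Longrightarrow\quad h\le0\text{ on }A.\tag2$$

Distances and slopes will be measured in affine coordinates in which $Z$ is isotropic. Thus $f(z)=a^Tz-b$ has *slope* $a$, and $\|f\|^2:=\|f(Z)\|^2=|a|^2+b^2$. By (I), every affine $f$ satisfies
$$\mathbb P(|f(Z)|>\tau\|f\|)\le1/n,\qquad \mathbb E\big[|f(Z)|\ \big|\ Z\in A\big]\ge c_0\varepsilon\|f\|,\tag3$$
with a universal $c_0>0$.

Scale $\ell$ and $\ell_+$ so that $\mathbb E\ell=B$ and $\|\ell_+\|=1$. Then $\mathbb P(\ell<1)\le1/n$. By Markov's inequality and (I), the set
$$S=A\cap\{\ell\le4B/\varepsilon\}\cap\{\ell_+\ge c\varepsilon\}$$
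has probability at least $\varepsilon/2$.

*Step 1: the slopes have moderate Gaussian width.* Let $T$ be the set of slopes of all $f\in F$ with $\|f\|\le1$. It is a convex subset of the unit ball containing 0.

For such $f$ we have $p(f-\tau\ell)\le2/n$, so $f\le\tau\ell$ on $A$ by (2). Hence $h_T\le1+4\tau B/\varepsilon$ on $S$. Since $h_T$ is 1-Lipschitz, (III) gives $\mathbb Eh_T(Z)\le C\tau B/\varepsilon$. By (IV),
$$\Gamma(T)\le R:=C\log(3d)\,\tau B/\varepsilon .$$

*Step 2: a short move makes all constraints slack.* Let
$$H=\{f^\theta/\|f^\theta\|:\ f\in F,\ f\ne0,\ p(f)<\alpha\},\qquad g=\sup_{h\in H}h .$$
The members of $H$ have slopes in $T$, and $A=\{g\le0\}$. We claim that, with $\gamma=c\varepsilon^2/\tau$,
$$h(z)-|a|\le-\gamma\tag4$$
for all $z\in S$ and all $h\in\operatorname{conv}H$, where $h(z)=a^Tz-b$.

Since $h\le0$ on $A$, this is clear if $|a|\ge c_0\varepsilon^2/(4\tau)$. Suppose $|a|$ is smaller. Applying (3) to the members of $H$ and taking a convex combination gives $\mathbb E[h\mid Z\in A]\le-c_0\varepsilon$. By the Cauchy–Schwarz inequality,
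$$b\ge c_0\varepsilon-|a|/\sqrt\varepsilon\ge\tfrac34c_0\varepsilon .$$
Thus $\mathbb P(h>-c_0\varepsilon/2)\le1/n$, and so
$$p\Big(h+\frac{c_0\varepsilon}{2\tau}\ell_+\Big)\le\frac2n .$$
Now (2) gives $h(z)\le-c_0\varepsilon\ell_+(z)/(2\tau)\le-\gamma$, which proves (4).

The left side of (4) equals $\min_{|\omega|\le1}h(z+\omega)$. By the minimax theorem, every $z\in S$ is therefore within distance 1 of $\{g\le-\gamma\}$. Theorem A of the appendix yields $\xi_0>0$, with $1/\xi_0$ moderate, such that
$$\mathbb P(-\xi_0<g(Z)\le0)\le\varepsilon/4 .\tag5$$

*Step 3: comparison of norms.* With $\kappa=c\varepsilon^2/(B\tau)$, we claim
$$\|f^\theta\|\ge\theta\kappa\|f\|\qquad(f\in F).\tag6$$
Only $\theta<1$ needs proof. Let $f=u^Ty-v^Tx$ have norm 1, and put $k=\frac12(1-\theta)v^Tx$, so that $f=f^\theta-2k$.

We may assume $\|f^\theta\|\le1/2$. Then $\|k\|\ge1/4$. By (I) and the definition of $B_n^*$, there is a universal $c_1>0$ with $\mathbb P(k<c_1/B)\le1/n$.

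If $\|f^\theta\|\ge c_1/(B\tau)$, we are done. Otherwise the function
$$\tilde f=f^\theta-k=u^Ty-\tfrac12(1+\theta)v^Tx\in F$$
has $p(\tilde f)\le2/n$. By (1), $\tilde f^\theta=f^\theta+\theta k\le0$ on $A$. Integrating over $A$ and using (3), we get
$$\|f^\theta\|\ge\theta\,\mathbb E[k\,1_{\{Z\in A\}}]\ge\theta c_0\varepsilon^2/4.$$
This proves (6).

*Step 4: sampling.* Put $\xi=c\varepsilon\kappa\xi_0/B$. Let $L_0$ be given by Theorem B of the appendix for $R$, $\xi$ and $\varepsilon/4$, and set $L=2L_0+1$. This is moderate. With probability at least $1-\varepsilon/2$, both of the following hold:

- $\ell(Z_0)\le4B/\varepsilon$;
- every $f\in F$ with $\|f\|=1$ and $f(Z_1),\dots,f(Z_n)\le0$ has $\mathbb P(f(Z)>\xi)\le\alpha/2$.

Suppose in addition that $Z_0\in A$ and that $\mathcal E_n^\theta$ holds, by means of an $f$ of norm 1. Put $f_1=f-\xi\ell\in F$. Then
$$p(f_1)\le\alpha/2+1/n<\alpha,\qquad \|f_1\|\ge1-CB\xi\ge\tfrac12,\qquad f_1^\theta(Z_0)>-4\theta\xi B/\varepsilon .$$
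By (6), $0\ge g(Z_0)>-8\xi B/(\varepsilon\kappa)\ge-\xi_0$. By (5), this has probability at most $\varepsilon/4$. Q.E.D.

**Theorem 1.** In either model, let the DMUs be independent with a common log-concave density. Let $0<\varepsilon\le1/2$ and
$$r_n=C\log\frac{B_n\log(3n)\log(3d)}{\varepsilon},$$
where $C$ is a sufficiently large universal constant. With probability at least $1-\varepsilon$, the following hold for all $n\ge1$ simultaneously:

(i) if $I(Z_0)>\log n+r_n$, then DMU$_0$ is efficient against $n$ rivals;

(ii) if $I(Z_0)<\log n-r_n$, then DMU$_0$ is not efficient against $n$ rivals.

**Proof.** Write $q=q(Z_0)$. The events $\mathcal E_n$ decrease with $n$, and the definition of depth gives
$$\mathbb P(\mathcal E_n\mid Z_0)\ge(1-q)^n\ge1-nq.$$
So with probability at least $1-\varepsilon/2$, the event $\mathcal E_n$ holds for every $n$ with $nq\le\varepsilon/2$. Since $q\le e^{-I(Z_0)}$, this proves (i).

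For $k=0,1,\dots$, apply Lemma 3 with $\theta=1$, sample size $2^k$ and error probability $\varepsilon/(4(k+1)^2)$. The exceptional events have total probability less than $\varepsilon/2$. Outside them, let $2^k\le n<2^{k+1}$ and suppose $\mathcal E_n$ holds. Then $\mathcal E_{2^k}$ holds, so
$$q<L'/n,\qquad L'=(B_n\log(3n)\log(3d)/\varepsilon)^{C}.$$
If $L'\le n$, Lemma 2 gives $e^{-I(Z_0)}\le eL'\log(en)/n$. If $L'>n$, this inequality is trivial. Hence $I(Z_0)\ge\log n-r_n$, which proves (ii). Q.E.D.

**Theorem 2.** In the ratio model, under the assumptions of Theorem 1, fix $0<\theta<1$ and define $r_n$ with $B_n^*$ in place of $B_n$. With probability at least $1-\varepsilon$, for all $n\ge1$,
$$I(\theta x_0,y_0)>\log n+r_n\ \Longrightarrow\ V_P>\theta,$$
$$I(\theta x_0,y_0)<\log n-r_n\ \Longrightarrow\ V_P\le\theta .$$

**Proof.** If $V_P>\theta$, then $\mathcal E_n^\theta$ holds. Conversely, multipliers that realize $\mathcal E_n^\theta$ have $v\neq0$, satisfy the rivals' constraints, and give $u^Ty_0/v^Tx_0>\theta$. If this ratio exceeds 1, scale $u$ down until it equals 1. After normalization we obtain $V_P>\theta$.

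Thus $\mathcal E_n^\theta=\{V_P>\theta\}$. The proof of Theorem 1 now applies with $Z_0^\theta$ in place of $Z_0$, using Lemma 3 for this $\theta$. Q.E.D.

**Example (the term $\log\log d$ is necessary).** Take one input, uniform on $[1,1.02]$, and $s=1+10^{n+2}$ outputs, uniform on $[1,3]$, all independent. Let
$$V=\mathbb R_+,\qquad U=\Big\{u\ge0:\ \sum_{i\ge2}u_i\le u_1\Big\}.$$
Then $B_n\le1.01$. With probability at least $(1-e^{-10})/8>1/9$, both of the following hold:

- $1.5\le y_{01}\le1.75$;
- some $i\ge2$ has $y_{0i}\ge2.8$ and $y_{ji}\le1.2$ for all $j=1,\dots,n$.

On this event DMU$_0$ is efficient. Indeed, unit weights on outputs 1 and $i$ give it a ratio of at least $4.3/1.02>4.2$, while no rival exceeds $4.2$.

On the same event, let $f(Z_0)>0$. Normalize so that $u_1=1$, and put $t=\sum_{i\ge2}u_i\le1$. Then $vx<1.02(1.75+3t)<2.9+2t$ for every possible input $x$. A fresh unit has $y_1\ge2.9$ and $\sum_{i\ge2}u_iy_i\ge2t$ with probability at least $1/40$. Hence $q(Z_0)\ge1/40$ and $I(Z_0)\le\log40$.

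So for $\varepsilon=1/10$, statement (ii) forces $r_n\ge\log n-\log40=\log\log d-O(1)$.

## 3. The Share of Efficient DMUs and Existence of Sharp Thresholds

Let $\pi_n=\mathbb P(\mathcal E_n)$. By symmetry this is the expected share of efficient units in a sample of size $n+1$. Theorem 1 gives
$$\mathbb P(I(Z)>\log n+r_n)-\varepsilon\ \le\ \pi_n\ \le\ \mathbb P(I(Z)\ge\log n-r_n)+\varepsilon .\tag7$$

We now consider sequences of problems. Constants in this section may depend on the fixed one-dimensional law under discussion.

A sequence has a *threshold at* $\log n=J$ if, for every $\eta\in(0,1)$, we have $\pi_n\to1$ when $\log n\le(1-\eta)J$ and $\pi_n\to0$ when $\log n\ge(1+\eta)J$. By (7) and the monotonicity of $\pi_n$, it suffices that
$$\frac{I(Z)}J\to1\text{ in probability},\qquad\frac J{\log\log3d}\to\infty,\qquad B_n=O(1)\text{ for }\log n\le2J.\tag8$$

**Corollary 1.** Under variable returns, let $Z$ be normal with covariance $\Sigma$. Let $\Pi$ be the projection onto the cone $\Sigma^{1/2}W$, and let $\delta=\mathbb E|\Pi G|^2$ be its statistical dimension [19]. If $\delta/\log\log3d\to\infty$, there is a threshold at $\log n=\delta/2$.

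**Proof.** Here $I(Z)$ has the law of $\frac12|\Pi G|^2$, whose gradient is $\Pi G$. Its mean is $\delta/2$, and the Gaussian Poincaré inequality bounds its variance by $\delta$. So (8) holds. Q.E.D.

Next we consider assurance regions [20] in the ratio model.

**Corollary 2.** Let the $m$ inputs and $s$ outputs be independent, with one fixed log-concave density on $(0,\infty)$. Let $\chi$ be its mean absolute deviation divided by its standard deviation. Put
$$V=\{v:\ \text{for some }t\ge0,\ |v_i-t|\le\rho t\text{ for all }i\},$$
and define $U$ in the same way. Let $h=ms/(m+s)$. If $\rho\to0$ and $\rho^2h/\log\log3d\to\infty$, there is a threshold at
$$\log n=2\chi^2\rho^2\,\frac{ms}{m+s}.$$

**Proof.** Let $\mu$ and $\sigma$ be the mean and standard deviation. Write
$$u_r=\frac\lambda s(1+\rho\varphi_r),\qquad v_i=\frac{\lambda'}m(1+\rho\psi_i),\qquad|\varphi_r|,|\psi_i|\le1 .$$
Both $\rho^2m$ and $\rho^2s$ tend to infinity. So with probability tending to 1, the average of the $y_{0r}-\mu$ is $o(\rho)$ and the average of their absolute values is $\chi\sigma+o(1)$. The same holds for the inputs. Hence, uniformly in the multipliers,
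$$f(Z_0)-\mathbb Ef\le(1+o(1))(\lambda+\lambda')\rho\chi\sigma .\tag9$$
Asymptotic equality holds for $\varphi_r=\operatorname{sign}(y_{0r}-\mu)$ and $\psi_i=\operatorname{sign}(\mu-x_{0i})$.

Suppose $f(Z_0)\ge0$ and $-\log\mathbb Ee^f>0$. Jensen's inequality gives $0<-\mathbb Ef\le f(Z_0)-\mathbb Ef$. Since $-\mathbb Ef=\mu(\lambda'-\lambda)+O(\rho)(\lambda+\lambda')$, inequality (9) forces $\lambda'=(1+O(\rho))\lambda$.

For $\lambda\le5\rho h/\sigma$, every multiplier is $O(\rho)$. Expanding the log-Laplace transform at 0 gives
$$-\log\mathbb Ee^f\le(1+o(1))\,2\lambda\rho\chi\sigma-(1-o(1))\frac{\lambda^2\sigma^2}{2h}\le(1+o(1))\,2\chi^2\rho^2h .$$
The middle expression is negative at $\lambda=5\rho h/\sigma$, because $\chi\le1$. The objective is concave along rays and vanishes at 0, so larger $\lambda$ cannot give a positive value.

The bound is attained asymptotically by the signs above, with $\lambda=2\chi\rho h/\sigma$ and $\lambda'$ chosen so that $f(Z_0)=0$. Finally, for $\bar v=(1,\dots,1)$, Chernoff's bound gives $B_n\le2$ when $\log n\le cm$. Since $\rho^2h=o(m)$, (8) holds. Q.E.D.

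For instance, take $m=s$ and the customary $n=3d$. The critical tolerance is then $\chi^{-1}\sqrt{2\log d/d}$. If $\rho$ is larger by any fixed factor, the share of efficient units tends to 1. If it is smaller by any fixed factor, the share tends to 0.

A threshold need not exist for every cone. For independent, identically distributed log-concave objectives, its existence is decided by the upper tail.

**Theorem 3.** Under variable returns, let $Z$ have independent coordinates $\zeta_1,\dots,\zeta_d$ with one fixed log-concave density of mean 0 and variance 1. Put
$$\Lambda(t)=\log\mathbb Ee^{t\zeta_1},\qquad J(t)=t\Lambda'(t)-\Lambda(t).$$
The following are equivalent.

(a) Either $\Lambda(t)=\infty$ for some $t>0$, or $J(t)/t\to\infty$ as $t\to\infty$.

(b) For every sequence of closed convex cones $W\subset\mathbb R^d_+$ and sample sizes $n$ with $\log n/\log\log3d\to\infty$ and $\liminf\pi_n>0$, we have $\pi_{\lfloor n^{1-\eta}\rfloor}\to1$ for every $\eta\in(0,1)$.

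**Proof.** Assume (a). The function $J$ is increasing for $t\ge0$, and $J(t)\sim t^2/2$ at 0. So for each $\beta>0$ there is $C_\beta$ with
$$t^2\le C_\beta J(t)+\beta^2J(t)^2\qquad\text{whenever }t\ge0,\ \Lambda(t)<\infty .$$
The domain of $\Lambda$ is open, since an integrable log-concave function decays exponentially. By (a), $\Lambda(t)/t\to\infty$. Thus $w^Tz-\sum_i\Lambda(w_i)$ has a maximizer $w\in W$. It is unique by strict convexity, and it equals $\nabla I(z)$.

Differentiating along the ray through $w$ gives $I(z)=\sum_iJ(w_i)$. Therefore
$$|\nabla I|^2\le C_\beta I+\beta^2I^2\le\beta^2(I+C_\beta')^2 .$$
By (III), $\operatorname{Var}\log(I(Z)+C'_\beta)\le C\beta^2$.

Under the hypotheses of (b), inequality (7) shows that $\mathbb P(I(Z)\ge(1-\eta/4)\log n)$ stays away from 0. Since $\beta$ is arbitrary, the variance bound gives $\mathbb P(I(Z)\ge(1-\eta/2)\log n)\to1$. A second use of (7) proves (b).

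Now suppose (a) fails. Then $J:=J(t_k)\le Ct_k$ along some sequence $t_k\to\infty$. Here $J\to\infty$, since $J(t_k)$ is the relative entropy of an exponential tilt that concentrates on sets of vanishing probability.

Put $r=\Lambda'(t_k)$ and $\psi(t)=tr-\Lambda(t)$. The concave function $\psi$ vanishes at 0 and has maximum $J$ at $t_k$. In particular $r\le J+\Lambda(1)$. Let
$$N=\lceil J^5\rceil,\quad d=N+1,\quad b=r/\mathbb E\zeta_1^+,\quad W=\{w\ge0:\ w_i\le bw_1/N\text{ for }i\ge2\}.$$
The variable $Y=\zeta_1+(b/N)\sum_{i\ge2}\zeta_i^+$ satisfies $Y-\zeta_1-r\to0$ in probability.

Since $\Lambda\ge0$, we have $I(Z)\le\sup_{t\ge0}(tY-\Lambda(t))$. Thus $I(Z)\le J$ when $Y\le r$.

When $Y\ge r+1/16$, take $w_1=t=\min(t_k,32J)$. For $i\ge2$ take $w_i=bt/N$ if $\zeta_i>0$, and $w_i=0$ otherwise. Then
$$I(Z)\ge\psi(t)+t/16-N\Lambda(bt/N).$$
The last term is $O(J^4/N)=o(1)$. If $t=t_k$, then $\psi(t)=J$ and $t\ge J/C$. Otherwise $\psi(t)\ge0$ and $t/16=2J$. In both cases $I(Z)\ge(1+3c)J$ for large $k$, with a fixed $c>0$.

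By (I), each of the two events has probability at least $1/e-1/8-o(1)>1/5$. Hence (7) gives $1/10\le\pi_n\le9/10$ throughout the range $(1+c)J\le\log n\le(1+2c)J$. This contradicts (b). Q.E.D.

Condition (a) holds for the normal and logistic laws, and for gamma laws of shape at least 1. It fails for every law that is bounded above, and for the law with upper tail $\exp(-e^r)$.

## Appendix

Throughout, $Z$ is isotropic and log-concave in $\mathbb R^d$. The set $T$ is a convex subset of the unit ball, with $0\in T$ and $\Gamma(T)\le R$, where $R\ge1$.

The first theorem bounds the probability of lying just inside a convex frontier. Gaussian estimates of this kind are due to Nazarov [21] and to Chernozhukov, Chetverikov and Kato [22]. Here the density may jump at the boundary of its support, and we replace its smoothness by a hypothesis on short moves.

**Theorem A.** Let $\gamma,\varepsilon\in(0,1/2]$, and let $g$ be a supremum of affine functions with slopes in $T$. Suppose that $g\le0$ on a Borel set $S$ with $\mathbb P(Z\in S)\ge\varepsilon$, and that each point of $S$ is within distance 1 of $\{g\le-\gamma\}$. Then
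$$\mathbb P(-\xi_0<g(Z)\le0)\le\varepsilon/2,\qquad\xi_0=c\,\varepsilon^8\gamma^5/R^2 .$$

**Proof.** The function $g$ is an increasing limit of maxima of finite subfamilies. These inherit the hypotheses, and the probabilities of their sublevel sets converge to those of $g$. So assume $g=\max_{i\le k}f_i$, where $f_i$ has slope $a_i$.

For $r<\gamma$, the set $\{g=-r\}$ is the boundary of a convex set and is null. If the conclusion fails, there is therefore $\xi\in(0,\xi_0]$, with $\xi\le\gamma/2$, such that $\mathbb P(-\xi<g\le0)=\varepsilon/2$. The set $S'=S\cap\{g\le-\xi\}$ has probability at least $\varepsilon/2$.

Define, for $t\in\mathbb R^k$,
$$\Phi(t)=\log\mathbb P\big(f_i(Z)\le-\xi-t_i\text{ for all }i\big).$$
This function is concave by (II), nonincreasing, and finite near 0. Hence there is $\sigma\ge0$ with
$$\Phi(t)\le\Phi(0)-\sigma^Tt\quad\text{for all }t.\tag{10}$$
Taking every $t_i=-\xi$ gives
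$$\xi\sum_i\sigma_i\ge\log\frac{\mathbb P(g\le0)}{\mathbb P(g\le-\xi)}\ge\frac\varepsilon2 .\tag{11}$$
We shall contradict (11) by bounding $\sum\sigma_i$.

Choose a unit vector $\nu$ such that $\sum\sigma_ia_i$ is a nonnegative multiple of $\nu$. Let $K=\{\omega:\nu^T\omega\ge0\}$. Cut $S'$ by two hyperplanes orthogonal to $\nu$ into three parts of equal probability. Call the lowest part $S_-$ and the highest $S_+$. Since $\nu^TZ$ has density at most 1, the hyperplanes are at least $\varepsilon/6$ apart.

Apply (III) to the distance from $S_+$, which vanishes with probability at least $\varepsilon/6$. By Chebyshev's inequality there is $S''\subset S_-$, of probability at least $\varepsilon/12$, whose points are at distance less than $D=C/\sqrt\varepsilon$ from $S_+$.

Let $z\in S''$. Choose $z'\in S_+$ with $|z'-z|\le D$. Then choose $z''$ with $|z''-z'|\le1$ and $g(z'')\le-\gamma$. Put
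$$\eta=\varepsilon\gamma/48,\qquad\omega=z'-z+\tfrac\varepsilon6(z''-z').$$
Then $\omega\in K$ and $|\omega|\le D+1$. By convexity, $g(z+\omega)\le-\xi-4\eta$.

Next we replace these moves by a short list. Let $\lambda=(D+1)^2/(4\eta)$, and let $\omega(z)$ minimize
$$g(z+\omega)+|\omega|^2/(2\lambda)\qquad\text{over }\omega\in K.$$
Comparison with the move just constructed gives $g(z+\omega(z))\le-\xi-2\eta$. The optimality condition says that $\omega(z)$ is the projection onto $K$ of $-\lambda a$, for some subgradient $a\in\operatorname{conv}\{a_i\}\subset T$.

Projection onto $K$ is 1-Lipschitz. By (V), every $\omega(z)$ is therefore within $\eta$ of one of the points $\omega_1,\dots,\omega_N\in K$, where
$$\log N\le C\lambda^2R^2/\eta^2\le CR^2/(\varepsilon^6\gamma^4).$$
Since $g$ is 1-Lipschitz, some index $l$ satisfies
$$\mathbb P\big(g(Z+\omega_l)\le-\xi-\eta\big)\ge\varepsilon/(12N).$$

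The left side is $e^{\Phi(t)}$ for $t_i=\eta+a_i^T\omega_l$. We have $\Phi(0)\le0$, and $\sum\sigma_ia_i^T\omega_l\ge0$ because $\omega_l\in K$. So (10) gives
$$\eta\sum_i\sigma_i\le\log(12N/\varepsilon),\qquad\text{hence}\qquad\sum_i\sigma_i\le\frac{CR^2}{\varepsilon^7\gamma^5}.$$
This contradicts (11) when the constant in $\xi_0$ is small enough. Q.E.D.

**Theorem B.** Let $\xi,\varepsilon\in(0,1/2]$ and $\tau=2+\log n$. There is $L_0$, depending only on $R,n,d,\xi,\varepsilon$, with
$$2\le L_0\le\big(R\tau\log(3d)/(\xi\varepsilon)\big)^C,$$
such that the following holds whenever $L_0/n\le\beta\le1$. With probability at least $1-\varepsilon$ over independent copies $Z_1,\dots,Z_n$ of $Z$, every affine $f$ with slope in $T$ and $f(Z_1),\dots,f(Z_n)\le0$ satisfies $\mathbb P(f(Z)>\xi)\le\beta$.

**Proof.** Let $\eta=c\xi/\tau$. By (V), $T$ has an $\eta$-net $a_1,\dots,a_N\in T$ with $\log N\le CR^2/\eta^2$. For each $k$ choose a half-space $H_k=\{a_k^Tz\ge b_k\}$ of probability $\beta/2$. If $a_k=0$, take $b_k=0$ and let $H_k$ be any half-space of that probability.

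Since $\beta/2\ge1/n$, the tail bound in (I) gives $\mathbb E[(a^TZ)^2\mid Z\in H_k]\le C\tau^2$ for every unit vector $a$. So the conditional law on $H_k$ has a mean $\hat z_k$ with $|\hat z_k|\le C\tau$, and covariance at most $C\tau^2$ times the identity.

Let $Y$ be the average of $M$ independent draws from this law. It is log-concave by (II). Applying (IV) to its isotropic image, and then (V), gives
$$\mathbb E\,h_{T-T}(Y-\hat z_k)\le C\tau R\log(3d)/\sqrt M .$$
For $M=\lceil C(\tau R\log(3d)/\xi)^2\rceil$, Markov's inequality shows that
$$h_{T-T}(Y-\hat z_k)\le\xi/2\tag{12}$$
with probability at least $1/2$.

Put $Q=\lceil\log_2(2N/\varepsilon)\rceil$ and $L_0=16MQ$. Extend the sample to an infinite sequence. Divide its first $MQ$ points in $H_k$ into $Q$ consecutive groups of size $M$. These groups are independent, so (12) fails for all of their averages with probability at most $2^{-Q}\le\varepsilon/(2N)$.

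By Chernoff's bound, these $MQ$ points all occur among $Z_1,\dots,Z_n$, except with probability at most $e^{-n\beta/16}\le\varepsilon/(2N)$. Thus, with probability at least $1-\varepsilon$, each $H_k$ contains an average $Y_k$ of sample points that satisfies (12).

On this event, let $f(z)=a^Tz-b$ be as in the statement, and choose $k$ with $|a-a_k|\le\eta$. Since $f(Y_k)\le0$,
$$
\begin{aligned}
b&\ge a_k^TY_k+(a-a_k)^T\hat z_k+(a-a_k)^T(Y_k-\hat z_k)\\
&\ge b_k-C\eta\tau-\xi/2\ \ge\ b_k+\eta\tau-\xi .
\end{aligned}
$$
Therefore
$$\mathbb P(f(Z)>\xi)\le\mathbb P(a_k^TZ>b_k)+\mathbb P\big((a-a_k)^TZ>\eta\tau\big)\le\frac\beta2+\frac1n\le\beta .$$
Q.E.D.

## References

[1] A. Charnes, W.W. Cooper, Q.L. Wei and Z.M. Huang, Cone ratio data envelopment analysis and multi-objective programming, Research Report CCS 559, The University of Texas at Austin, 1987.

[2] A. Charnes, W.W. Cooper and E. Rhodes, Measuring the efficiency of decision making units, European Journal of Operational Research, 2 (1978).

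[3] R.D. Banker, A. Charnes and W.W. Cooper, Some models for estimating technical and scale inefficiencies in data envelopment analysis, Management Science, 30 (1984).

[4] W.W. Cooper, L.M. Seiford and K. Tone, Data Envelopment Analysis, 2nd ed., Springer, 2007.

[5] L.W. Tauer and J.J. Hanchar, Nonparametric technical efficiency with K firms, N inputs, and M outputs: a simulation, Agricultural and Resource Economics Review, 24 (1995).

[6] B.U. Park, S.-O. Jeong and L. Simar, Asymptotic distribution of conical-hull estimators of directional edges, Annals of Statistics, 38 (2010).

[7] M.E. Dyer, Z. Füredi and C. McDiarmid, Volumes spanned by random points in the hypercube, Random Structures and Algorithms, 3 (1992).

[8] S. Brazitikos, A. Giannopoulos and M. Pafis, Threshold for the expected measure of random polytopes, arXiv:2208.04177.

[9] S. Brazitikos and G. Chasapis, Sharp estimates for the Cramér transform of log-concave measures and geometric applications, Advances in Mathematics.

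[10] M. Pafis, Cramér transform, half-space depth and threshold phenomena for convex bodies, arXiv:2608.29972.

[11] S. Hayakawa, T. Lyons and H. Oberhauser, Estimating the probability that a given vector is in the convex hull of a random sample, Probability Theory and Related Fields, 185 (2023).

[12] D. Haussler and E. Welzl, ε-nets and simplex range queries, Discrete and Computational Geometry, 2 (1987).

[13] L. Lovász and S. Vempala, The geometry of logconcave functions and sampling algorithms, Random Structures and Algorithms, 30 (2007).

[14] A. Carbery and J. Wright, Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$, Mathematical Research Letters, 8 (2001).

[15] A. Prékopa, On logarithmic concave measures and functions, Acta Scientiarum Mathematicarum, 34 (1973).

[16] P. Bizeul, B. Klartag and J. Lehec, Presenting a proof of the Kannan–Lovász–Simonovits conjecture, arXiv:2610.05474.

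[17] P. Bizeul and B. Klartag, Distances between non-symmetric convex bodies: optimal bounds up to polylog, arXiv:2510.20511.

[18] R. Vershynin, High-Dimensional Probability, Cambridge University Press, 2018, Chapter 7.

[19] D. Amelunxen, M. Lotz, M.B. McCoy and J.A. Tropp, Living on the edge: phase transitions in convex programs with random data, Information and Inference, 3 (2014).

[20] R.G. Thompson, L.N. Langemeier, C.-T. Lee, E. Lee and R.M. Thrall, The role of multiplier bounds in efficiency analysis with application to Kansas farming, Journal of Econometrics, 46 (1990).

[21] F. Nazarov, On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure, Lecture Notes in Mathematics 1807, Springer, 2003.

[22] V. Chernozhukov, D. Chetverikov and K. Kato, Comparison and anti-concentration bounds for maxima of Gaussian random vectors, Probability Theory and Related Fields, 162 (2015).
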